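\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=2em,itemsep=0.2em,topsep=0.3em}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}\newcommand{\CC}{\mathcal C}\newcommand{\DD}{\mathcal D}\newcommand{\QQ}{\mathcal Q}
\newcommand{\RR}{\mathbb R}\newcommand{\ZZ}{\mathbb Z}\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}\newcommand{\dd}{\,\mathrm d}
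\DeclareMathOperator{\lin}{lin}\DeclareMathOperator{\ran}{ran}\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\cp}{cp}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Long Memory and Complete Positivity in\\ Cone-Valued Linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Quantile functions and covariance operators lie in convex cones, and this limits the persistence that a linear time series model can give them. Seo (2026) showed that leading fractional effects are confined to the largest linear subspace of the cone when the normalized cumulative coefficients converge in operator norm. We determine what remains of this restriction for arbitrary coefficients. Consider cone-valued linear processes with a given mean and independent, identically distributed, square-integrable innovations in an infinite-dimensional separable Hilbert space. Under normalizations growing faster than the square root of the sample size, the trace-class limiting covariances of their partial sums are exactly the completely positive operators $\EE(Y\otimes Y)$, where $Y$ takes values in a closed subcone determined by the mean. Each occurs in a fractional Brownian limit, with bounded innovations and any memory parameter $d\in(0,1/2)$. If the coefficient norms must be $O(j^{\delta-1})$, $0<\delta<1$, and the innovations must have $p\ge2$ moments, such an operator whose range leaves the largest linear subspace is attainable exactly when $\delta>2d(1-1/p)$. We also give an explicit first-order autoregression of quantile functions with bounded innovations, constant location, and long memory in dispersion.
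\end{abstract}

\section{Introduction}\label{sec_intro}
Linear processes with slowly decaying coefficients are the standard description of long memory. Their Hilbert-space versions come with invariance principles \citep{RackauskasSuquet2011,Duker2018} and with methods of dimension reduction based on the long-run covariance operator \citep{LiRobinsonShang2020}. Evidence of long memory has also been reported for series of distributions and compositions \citep{SeoXuShang2026}. Observations of this kind do not fill a linear space. A model for quantile functions must produce monotone curves, and a model for covariance operators must preserve positive semidefiniteness.

\citet{Seo2026} characterizes the linear processes with independent innovations that stay in a closed convex cone, and finds a conflict between this requirement and persistence. By Theorem~3 of that paper, if the cumulative coefficients converge in operator norm after a diverging normalization, the leading random effect lies in the lineality space, the largest linear subspace of the cone. This leaves only shifts of location for quantile functions, and nothing for covariance operators. The paper ends by asking which restrictions hold for operator coefficients that have no nonzero limit of this kind.

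We answer this question for long-run covariances and Gaussian limits. The restriction to the lineality space fails, even for first-order autoregressions with bounded innovations. A weaker restriction survives and cannot be improved. When partial sums are normalized at a rate faster than the usual square root, a trace-class limiting covariance must be the uncentred second moment of a random element of the cone. In infinite dimension every such operator is attained, subject to compatibility with the mean. For quantile functions, a long-memory limit of rank one can therefore describe a change of scale, but it cannot describe a nonmonotone change of shape. We also find the exact relation between the memory parameter, the decay of the coefficient norms, and the moments of the innovations. With bounded innovations, the supremum of the memory available outside the lineality space is half of what the coefficient norms would allow without the constraint.

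Complete positivity has appeared before for random objects that are themselves nonnegative. \citet[Section~5]{PigorschStelzer2009} use it to describe the covariance matrices of multivariate subordinators, and \citet{EmeryLantuejoul2026} use it for uncentred moments of nonnegative random fields. In our setting the innovations and coefficients have no prescribed signs, and the restriction is absent under short memory. Our constructions draw on two further established ideas. One is to obtain long memory by mixing geometric decay rates \citep{Granger1980,BarndorffNielsen2001}, which \citet{BarndorffNielsenStelzer2011} apply to positive semidefinite matrices. The other is to use shot noise whose pulse heights depend on the pulse durations \citep{PilipauskaiteSurgailis2016,LeipusEtAl2021}. Fractional Brownian limits of scalar shot noise are known \citep{KluppelbergKuhn2004}, although nonnegative models with long-memory covariances often have stable limits instead \citep{DoukhanEtAl2016}. What we add is the exact class of limits for a general cone and a prescribed mean, the sharp threshold, and a realization by a functional autoregression.

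Throughout, $\HH$ is an infinite-dimensional real separable Hilbert space, $\CC\subseteq\HH$ is a closed convex cone, and
\begin{equation}\label{eq_linear}
X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j}\quad(t\in\ZZ),\qquad S_T=\sum_{t=1}^T(X_t-\mu).
\end{equation}
The cone may span a finite-dimensional subspace, so matrix-valued observations driven by $\HH$-valued innovations are included. Sections~\ref{sec_cp}--\ref{sec_ar} state and illustrate the results, and Appendix~\ref{app_proofs} contains the proofs.

\section{Long memory through complete positivity}\label{sec_cp}
\subsection{Geometry and the partial sums}
We write $(x\otimes y)z=\ip{y}{z}x$ and denote the operator norm by $\norm{\cdot}_\op$. A covariance operator is a nonnegative self-adjoint trace-class operator. For a closed convex cone $\DD$, let $\DD^*=\{h:\ip{h}{x}\ge0\text{ for all }x\in\DD\}$ and $\lin(\DD)=\DD\cap(-\DD)$. We use the standard identities $\DD^{**}=\DD$ and $\lin(\DD)=(\DD^*)^\perp$. Our standing conditions are those of \citet{Seo2026}.

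\begin{assumption}[Linear process]\label{ass_linear}
The $\varepsilon_t$ are independent, identically distributed, centred and square integrable in $\HH$. Each $a_j$ is a bounded operator on $\HH$, and $\sum_{j\ge0}\EE\norm{a_j\varepsilon_0}^2<\infty$.
\end{assumption}

We call \eqref{eq_linear} \emph{admissible} if Assumption~\ref{ass_linear} holds and $X_t\in\CC$ almost surely. Its mean $\mu$ then belongs to $\CC$. A mean on the boundary may make part of the cone inaccessible, so we put
\[
I_\mu=\{x\in\CC:\mu-x\in\CC\},\qquad \CC_\mu=\overline{\textstyle\bigcup_{r>0}rI_\mu}.
\]
This closed convex cone is the closure of the face of $\CC$ generated by $\mu$. It contains $\lin(\CC)$, and by Lemma~\ref{lem_face} it contains every admissible process with mean $\mu$. It equals $\CC$, for example, when $\mu$ is a positive definite matrix in the positive semidefinite cone.

\begin{definition}\label{def_cp}
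An operator is \emph{completely positive} over a closed convex cone $\DD$ if it equals $\EE(Y\otimes Y)$ for a square-integrable random element $Y$ with values in $\DD$. The set of these operators is $\cp(\DD)$.
\end{definition}

If $\DD$ is finite dimensional, $\cp(\DD)$ is the convex cone generated by the compact set $\{y\otimes y:y\in\DD,\ \norm{y}=1\}$, whose elements have trace one. It is therefore closed and consists of the finite sums $\sum_iy_i\otimes y_i$ with $y_i\in\DD$. For $\DD=[0,\infty)^n$ these are the classical completely positive matrices \citep{BermanShakedMonderer2003}.

Put $V_T=\EE(S_T\otimes S_T)$ and $\Gamma_n=\EE\{(X_n-\mu)\otimes(X_0-\mu)\}$. Our constructions have long memory in the following strong sense.

\begin{definition}\label{def_limit}
Let $0<d<1/2$ and let $\Lambda$ be a covariance operator. The process has \emph{fractional limit} $(d,\Lambda)$ if
\[
n^{1-2d}\Gamma_n\to d(1+2d)\Lambda,\qquad T^{-1-2d}V_T\to\Lambda
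\]
in trace norm, and the polygonal process $W_T$ with vertices $W_T(k/T)=T^{-1/2-d}S_k$ converges in distribution in $C([0,1],\HH)$ to the fractional Brownian motion $W$ with
\[
\EE\{W(s)\otimes W(t)\}=\tfrac12\bigl(s^{1+2d}+t^{1+2d}-|t-s|^{1+2d}\bigr)\Lambda .
\]
\end{definition}

\subsection{Criterion for attainable limits}
\begin{theorem}[Characterization of long-memory limits]\label{thm_cp}
Let $\mu\in\CC$ and let $\Lambda$ be a covariance operator. Each of the following implies the others.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda\in\cp(\CC_\mu)$.
\item For some admissible process with mean $\mu$ and some $r_T>0$ with $r_T^2/T\to\infty$, we have $r_T^{-2}\ip{g}{V_Tg}\to\ip{g}{\Lambda g}$ for all $g\in\HH$.
\item For some admissible process with mean $\mu$ and some $r_T>0$ with $r_T^2/T\to\infty$, the law of $\ip{g}{S_T}/r_T$ converges to $N(0,\ip{g}{\Lambda g})$ for all $g\in\HH$.
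\item For every $d\in(0,1/2)$, some admissible process with mean $\mu$ and bounded innovations has fractional limit $(d,\Lambda)$.
\end{enumerate}
The equivalence also holds if the limits in (ii) and (iii) are taken along a subsequence of $T$ that does not depend on $g$.
\end{theorem}

The necessity of (i) uses no regularity of the coefficients or of the normalization. Condition (iii) is separate from (ii) because variances need not converge on the scale of a Gaussian limit. The covariance operators with range in $\lin(\CC)$ form the set $\cp\{\lin(\CC)\}$. Removing the convergence hypothesis of \citet[Theorem~3]{Seo2026} thus replaces the lineality space by the cone $\CC_\mu$. Since $\cp(\CC_\mu)$ is itself a cone, the mean puts no bound on the size of $\Lambda$.

The restriction has a counterpart at each sample size.

\begin{proposition}[Finite-sample restriction]\label{prop_finite}
Let \eqref{eq_linear} be admissible and let $h_1,\ldots,h_n\in\CC_\mu^*$. For every $T$ there are numbers $0\le e_{ik}\le T\ip{h_i}{\mu}\ip{h_k}{\mu}$ such that the matrix $(\ip{h_i}{V_Th_k}+e_{ik})_{i,k\le n}$ is completely positive.
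\end{proposition}

This applies in particular to $h_i\in\CC^*$. If $T^{-1}\var\ip{h_i}{S_T}\to\infty$ for each $i$, every limit point of the correlation matrices of $(\ip{h_i}{S_T})_{i\le n}$ is completely positive. The projections may have different memory parameters.

\section{Restrictions from moments and coefficient decay}\label{sec_threshold}
Without a constraint, coefficients of order $j^{\delta-1}$, $0<\delta<1/2$, can produce the memory parameter $\delta$ from any nondegenerate square-integrable innovation law. Outside the lineality space, the attainable memory depends on the moments. We set $1/p=0$ for $p=\infty$, the case of bounded innovations.

\begin{theorem}[Sharp memory threshold]\label{thm_threshold}
Let $0<d<1/2$, $0<\delta<1$ and $2\le p\le\infty$, and consider the conditions
\begin{equation}\label{eq_class}
\norm{\varepsilon_0}\in L^p,\qquad \norm{a_j}_\op=O(j^{\delta-1}).
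\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $\delta\le2d(1-1/p)$, every admissible process satisfying \eqref{eq_class} has $\var\ip{h}{S_T}=o(T^{1+2d})$ for all $h\in\CC^*$.
\item If $\delta>2d(1-1/p)$, then for every $\mu\in\CC$ and $\Lambda\in\cp(\CC_\mu)$ some admissible process with mean $\mu$ satisfies \eqref{eq_class} and has fractional limit $(d,\Lambda)$. It can be chosen with $\norm{a_j}_\op=o(j^{\delta-1})$.
\end{enumerate}
Hence, for $\Lambda\in\cp(\CC_\mu)$ with $\ran\Lambda\not\subseteq\lin(\CC)$, the fractional limit $(d,\Lambda)$ is attainable under \eqref{eq_class} if and only if $\delta>2d(1-1/p)$.
\end{theorem}

Theorem~\ref{thm_threshold} shows how far the fractional case of \citet[Theorem~3]{Seo2026} can be strengthened. That result takes $a_j=j^{\delta-1}B+R_j$, with $0<\delta<1/2$ and $\norm{R_j}_\op=o(j^{\delta-1})$, and places $B\varepsilon_0$ in $\lin(\CC)$. Part (i) with $p=2$ and $d=\delta$ shows that the norm bound alone gives $\var\ip{h}{S_T}=o(T^{1+2\delta})$ for $h\in\CC^*$. Part (ii) shows that the exponent cannot be lowered unless $\CC$ is a subspace: with $B=0$, the remainder can carry any memory $d<\delta$ outside $\lin(\CC)$. For innovations with fourth moments the exact range is $d<2\delta/3$, and for bounded innovations it is $d<\delta/2$.

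\begin{remark}[Role of the innovation dimension]\label{rem_dimension}
Suppose that $(\EE\ip{g}{\varepsilon_0}^2)^{1/2}\le K\,\EE|\ip{g}{\varepsilon_0}|$ for all $g$. Such a constant $K$ exists when the innovation covariance has finite rank, by equivalence of norms in finite dimension. For $h\in\CC^*$, inequality \eqref{eq_budget} below then gives $\sum_j(\EE\ip{h}{a_j\varepsilon_0}^2)^{1/2}\le2K\ip{h}{\mu}$, so $\var\ip{h}{S_T}\le4K^2\ip{h}{\mu}^2T$. Infinite dimension is therefore needed in Theorem~\ref{thm_cp}. Our constructions use it to assign different time scales to different rare shocks.
\end{remark}

\section{Consequences for the principal examples}\label{sec_examples}
Complete positivity restricts the signs, the range, and the principal components of a limiting covariance.

\begin{corollary}[Structure of the limit]\label{cor_structure}
Let $\Lambda$ be as in Theorem~\ref{thm_cp}(ii) or (iii), and let $P$ be the orthogonal projection onto $\lin(\CC)^\perp$.
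\begin{enumerate}[label=(\roman*)]
\item $\Lambda\CC^*\subseteq\CC$, and $\overline{\ran\Lambda}$ is the closed linear span of $\CC\cap\overline{\ran\Lambda}$. In particular, $\Lambda=v\otimes v$ requires $v\in\CC$ or $-v\in\CC$.
\item If $\ip{Px}{Py}\ge0$ for all $x,y\in\CC$ and $P\Lambda P\ne0$, the largest eigenvalue of $P\Lambda P$ has an eigenvector in $\CC$.
\item If $\ip{h}{X_t}$ is almost surely constant for some $h$ with $\ip{h}{x}>0$ on $\CC\setminus\{0\}$, then $\Lambda=0$.
\end{enumerate}
\end{corollary}

Part (iii) applies to densities in $L^2(0,1)$, with $h=1$, and to correlation matrices, with $h$ the identity matrix. For these objects the limits in Theorem~\ref{thm_cp} vanish whatever the coefficients. Quantile functions and covariance matrices behave differently.

\begin{example}[Quantile functions]\label{ex_quantile}
Let $\CC=\QQ$, the cone of nondecreasing functions in $L^2(0,1)$, and let $\mu(u)=u$. Every nondecreasing Lipschitz function belongs to some $rI_\mu$, so $\CC_\mu=\QQ$. The attainable limits are therefore the operators with kernel $\EE\{Y(u)Y(w)\}$, where $Y$ is a square-integrable random element of $\QQ$. Here $P$ subtracts the integral, and Chebyshev's integral inequality gives $\ip{Px}{Py}\ge0$ on $\QQ$. After location is removed, a nonzero limit thus has a monotone leading principal component.

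Now take $X_t(u)=u+Z_tv(u)$ with $v(u)=u(1-u)$ and $|Z_t|\le1$, as in \citet[Example~1]{Seo2026}. Since $v$ is not monotone, $v\otimes v\notin\cp(\QQ)$. If $Z_t$ is a nondegenerate centred scalar autoregression of order one, the process is admissible and $V_T/T$ converges to a positive multiple of $v\otimes v$. The condition $r_T^2/T\to\infty$ in Theorem~\ref{thm_cp} therefore cannot be omitted. If instead $Z_t$ is the sign of fractional Gaussian noise with memory $d\in(0,1/2)$, the arcsine formula for its covariances shows that $T^{-1-2d}V_T$ converges to a positive multiple of $v\otimes v$. This process is quantile-valued, yet no admissible linear process has the same autocovariances.
\end{example}

\begin{example}[Covariance matrices]\label{ex_matrix}
Let $\CC$ be the positive semidefinite cone of symmetric $n\times n$ matrices, $n\ge2$, with the trace inner product, embedded in $\HH$. Let $\mu$ be positive definite, and consider
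\[
\Lambda(B)=\alpha B+\tau\tr(B)I_n,\qquad \alpha>0,\quad\tau\ge0,
\]
extended by zero to the rest of $\HH$. This limit is attainable if and only if $\tau\ge\alpha/2$. Indeed, $(\tr Y)^2\ge\tr(Y^2)$ on $\CC$, so complete positivity gives $\ip{I_n}{\Lambda I_n}\ge\tr\Lambda$. This reads $\alpha n+\tau n^2\ge\alpha n(n+1)/2+\tau n$, or $\tau\ge\alpha/2$. Conversely, for $Y=zz^\top$ with $z$ standard normal in $\RR^n$,
\[
\Lambda=(\alpha/2)\,\EE(Y\otimes Y)+(\tau-\alpha/2)\,I_n\otimes I_n .
\]
The value $\tau=0$ gives the covariance pattern of a Wishart matrix with identity scale. It is excluded although it has the properties in Corollary~\ref{cor_structure}(i) and (ii).
\end{example}

\section{Admissible autoregressions with long memory}\label{sec_ar}
Assumption~\ref{ass_linear} does not require the innovations to be recoverable from the observations. One might therefore attribute Theorem~\ref{thm_cp}(iv) to hidden components. The next result obtains limits of finite rank from the model
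\begin{equation}\label{eq_ar}
X_t-\mu=A(X_{t-1}-\mu)+\varepsilon_t,
\end{equation}
in which $\varepsilon_t$ is the one-step prediction error.

\begin{theorem}[Autoregressive realization]\label{thm_ar}
Suppose that $\CC$ contains a sequence of unit vectors converging weakly to zero. Let $\Lambda\in\cp(\CC)$ have finite rank and let $0<d<1/2$. There are $\mu\in\CC$, an operator $A$ with $\Id-A$ of trace class, and bounded innovations such that the process with $a_j=A^j$ is admissible, satisfies \eqref{eq_ar}, and has fractional limit $(d,\Lambda)$.
\end{theorem}

The condition on the cone holds for quantile functions and nonnegative functions, as the normalized indicators of $(1-1/k,1)$ show. For positive semidefinite Hilbert--Schmidt operators on an infinite-dimensional space, take the projections onto the members of an orthonormal sequence.

Some restriction on $\Lambda$ is unavoidable in Theorem~\ref{thm_ar}. Summing \eqref{eq_ar} gives $(\Id-A)S_T=\sum_{t=1}^T\varepsilon_t+A(X_0-X_T)$, whose second moment is $O(T)$. Hence $(\Id-A)\Lambda=0$. An injective $\Lambda$ would force $A=\Id$, and Assumption~\ref{ass_linear} would then force $\varepsilon_t=0$.

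\begin{example}[Long memory in dispersion]\label{ex_ar}
In $L^2(0,1)$, put $\mu(u)=u$, $y(u)=u-1/2$, and
\[
v_k(u)=y(u)+\frac{\cos(2\pi ku)}{2\pi k},\qquad
Ax=x-\sum_{k\ge1}\frac{4\pi}{k^2}\Bigl\{\int_0^1x(w)\cos(2\pi kw)\dd w\Bigr\}v_k .
\]
Let the $\xi_t$ be independent, equal to $v_k/k$ with probability $k^{-7/2}/6$ for each $k\ge1$, and zero otherwise. Put $\varepsilon_t=\xi_t-\EE\xi_t$. Then $X_t=\mu+\sum_{j\ge0}A^j\varepsilon_{t-j}$ is almost surely a quantile function, the distribution it represents always has mean $1/2$, and the process has fractional limit
\[
d=\frac14,\qquad \Lambda=\frac{2\sqrt\pi}{27}\,y\otimes y .
\]
Thus $T^{-3/4}S_T$ has a nondegenerate Gaussian limit in the direction that rescales the uniform distribution about its mean. These claims are verified after the proof of Theorem~\ref{thm_ar}.
\end{example}

In this example $Av_k=(1-k^{-3})v_k$. Each shock is monotone and decays geometrically, and the more persistent shocks are smaller and rarer. Their directions are linearly independent, which lets one operator give them different decay rates. The directions also converge to $y$, so the persistent effects accumulate along a single curve.

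\section{Discussion and concluding remarks}\label{sec_discussion}
A cone constraint is compatible with fractional Brownian limits outside its lineality space, but it restricts their covariance. Admissibility makes the downward effects of a shock summable over lags, so that they contribute only fluctuations of order $T^{1/2}$. Larger fluctuations must come from effects that point into the cone, and complete positivity records this fact. A Gaussian limit is symmetric, yet its covariance retains the one-sided structure of the shocks.

This distinction matters when a model is chosen. Long memory in the dispersion of a series of distributions is consistent with an admissible linear model, although it requires innovations of infinite rank. A long-memory limit outside $\cp(\CC_\mu)$ excludes every model satisfying Assumption~\ref{ass_linear} that respects the constraint.

We have not classified non-Gaussian limits, or the limits of infinite rank that autoregressions can attain. A specification test based on Proposition~\ref{prop_finite} would also require a sampling theory for the estimated covariance.

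\section*{Declaration of generative AI use}
The results and text were produced by Claude (Anthropic). The proofs have not been independently refereed.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Proofs of the main results}\label{app_proofs}
The letter $K$ denotes a finite constant that may change between occurrences. We put $\gamma_d=\int_0^\infty z^{-2d}e^{-z}\dd z$ and use the convention $0^0=1$. We first prove the restrictions and then give the constructions.

\begin{lemma}[The cone determined by the mean]\label{lem_face}
An integrable $\CC$-valued random element $X$ with mean $\mu$ belongs to $\CC_\mu$ almost surely.
\end{lemma}
\begin{proof}
Let $x$ be in the support of $X$, let $r>0$, and let $F=\{\norm{X-x}<r\}$. Both $\EE(X1_F)$ and $\mu-\EE(X1_F)=\EE(X1_{F^c})$ belong to $\CC$. Thus $\EE(X\mid F)$ is a positive multiple of an element of $I_\mu$, and it lies within distance $r$ of $x$. Letting $r\downarrow0$ gives $x\in\CC_\mu$.
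\end{proof}

Put $b_j(h)=-\essinf\ip{h}{a_j\varepsilon_0}\ge0$. We use the following part of \citet[Theorem~1]{Seo2026}: under Assumption~\ref{ass_linear}, if $X_t$ lies almost surely in a closed convex cone $\DD$, then $\sum_jb_j(h)\le\ip{h}{\mu}$ for all $h\in\DD^*$. Lemma~\ref{lem_face} allows $\DD=\CC_\mu$. The absolute first moment of a centred variable is twice the mean of its negative part, so every admissible process satisfies
\begin{equation}\label{eq_budget}
\frac12\sum_{j\ge0}\EE|\ip{h}{a_j\varepsilon_0}|\le\sum_{j\ge0}b_j(h)\le\ip{h}{\mu}\qquad(h\in\CC_\mu^*).
\end{equation}

\begin{lemma}[Reduction to matrices]\label{lem_dual}
Let $\DD\subseteq\HH$ be a closed convex cone and $\Lambda$ a covariance operator. Then $\Lambda\in\cp(\DD)$ if and only if $(\ip{h_i}{\Lambda h_k})_{i,k\le n}$ is a completely positive matrix for all $n$ and all $h_1,\ldots,h_n\in\DD^*$. In that case $Y$ in Definition~\ref{def_cp} can be chosen bounded.
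\end{lemma}
\begin{proof}
If $\Lambda=\EE(Y\otimes Y)$ with $Y\in\DD$, the matrix is the second moment of the nonnegative vector $(\ip{h_i}{Y})_{i\le n}$.

For the converse, we may assume $\tr\Lambda=1$. Take a dense sequence $(h_i)$ in $\DD^*$ and put $\DD_n=\{x:\ip{h_i}{x}\ge0\text{ for }i\le n\}$. These weakly closed cones decrease to $\DD$. Fix $n$ and write $R=\Lambda^{1/2}$. By hypothesis, there are $M$ and $z_1,\ldots,z_n\in[0,\infty)^M$ with $\ip{Rh_i}{Rh_k}=z_i^\top z_k$. Hence there is a linear isometry $J:\HH\to\RR^M\oplus\HH$ with $JRh_i=(z_i,0)$ for $i\le n$, and $Jx=(0,x)$ for $x$ orthogonal to $Rh_1,\ldots,Rh_n$.

Let $(f_l)$ be the orthonormal basis of $\RR^M\oplus\HH$ formed from the coordinate vectors of $\RR^M$ and an orthonormal basis of $\HH$. Put $y_l=RJ^*f_l$. For $i\le n$, the number $\ip{h_i}{y_l}=\ip{JRh_i}{f_l}$ is either zero or a coordinate of $z_i$, so $y_l\in\DD_n$. Parseval's identity gives
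\[
\sum_l\ip{g}{y_l}^2=\norm{JRg}^2=\ip{g}{\Lambda g}\qquad(g\in\HH),
\]
and hence $\sum_l\norm{y_l}^2=1$. Let $\pi_n$ put mass $\norm{y_l}^2$ at $y_l/\norm{y_l}$ for each nonzero $y_l$. This is a probability measure on the closed unit ball, with $\pi_n(\DD_n)=1$ and $\int\ip{g}{y}^2\pi_n(\mathrm dy)=\ip{g}{\Lambda g}$.

In the weak topology the ball is compact and metrizable, and it has the same Borel sets as in the norm topology. A subsequence of $(\pi_n)$ therefore converges on this compact space to a probability measure $\pi$. The portmanteau theorem gives $\pi(\DD_n)=1$ for each $n$, so $\pi(\DD)=1$. Each function $y\mapsto\ip{g}{y}^2$ is bounded and weakly continuous on the ball. Thus a random element with law $\pi$ is bounded, lies in $\DD$, and has second moment $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_finite}]
For $s\le T$, define vectors $\zeta_s,c_s\in\RR^n$, which also depend on $T$, by
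\[
\zeta_{s,i}=\sum_{t=\max(1,s)}^T\ip{h_i}{a_{t-s}\varepsilon_s},\qquad
c_{s,i}=\sum_{t=\max(1,s)}^Tb_{t-s}(h_i).
\]
The $\zeta_s$ are independent and centred, and $\sum_s\zeta_s=(\ip{h_i}{S_T})_{i\le n}$ in mean square. By \eqref{eq_budget}, $0\le c_{s,i}\le\ip{h_i}{\mu}$ and $\sum_sc_{s,i}\le T\ip{h_i}{\mu}$. Therefore
\begin{equation}\label{eq_error}
0\le e_{ik}:=\sum_{s\le T}c_{s,i}c_{s,k}\le T\ip{h_i}{\mu}\ip{h_k}{\mu}.
\end{equation}
The vector $\zeta_s+c_s$ is almost surely nonnegative, so its second moment $\cov(\zeta_s)+c_sc_s^\top$ is completely positive. Summing over $s$ proves the result, because the completely positive matrices form a closed convex cone.
\end{proof}

The constructions are sums of geometrically decaying pulses in $\CC$. A pulse with decay rate $\theta$ has total size of order $\theta^{-\beta}$. The inequality $\beta<1/2+d$ makes each pulse negligible in the normalized partial sum. In the applications, $\beta>2d$ makes the expected total size finite. Both can hold whenever $d<1/2$.

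\begin{lemma}[Sums of pulses]\label{lem_pulse}
Let $0<d<1/2$ and $0<\beta<1/2+d$. Let $(\theta_t,U_t)$, $t\in\ZZ$, be independent copies of a pair $(\theta,U)\in(0,1]\times\CC$ with $U$ bounded and $\EE(\theta^{-\beta}\norm{U})<\infty$. Suppose that, in trace norm,
\begin{equation}\label{eq_pulse}
n^{1-2d}\,\EE\Bigl\{\frac{\theta^{1-2\beta}(1-\theta)^n}{2-\theta}\,U\otimes U\Bigr\}\to d(1+2d)\Lambda .
\end{equation}
Put $f_{t,j}=\theta_t^{1-\beta}(1-\theta_t)^jU_t$ and $\nu=\EE(\theta^{-\beta}U)$, and let $\mu-\nu\in\CC$. Then $\sum_j\EE\norm{f_{0,j}}^2<\infty$, and
\[
X_t=\mu+\sum_{j\ge0}(f_{t-j,j}-\EE f_{0,j})
\]
belongs to $\CC$ almost surely and has fractional limit $(d,\Lambda)$.
\end{lemma}
\begin{proof}
Summing geometric series and using $\beta<1$ gives
\[
\sum_j\norm{f_{0,j}}=\theta_0^{-\beta}\norm{U_0},\qquad
\sum_j\norm{f_{0,j}}^2=\frac{\theta_0^{1-2\beta}}{2-\theta_0}\norm{U_0}^2\le K\theta_0^{-\beta}\norm{U_0}.
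\]
Both sums are integrable. Hence $\sum_jf_{t-j,j}$ converges absolutely almost surely and has mean $\nu$, and $X_t=(\mu-\nu)+\sum_jf_{t-j,j}\in\CC$.

\emph{Covariances.} For $n\ge0$, independence gives
\[
\Gamma_n=\sum_j\EE(f_{0,j+n}\otimes f_{0,j})-\sum_j\EE f_{0,j+n}\otimes\EE f_{0,j}.
\]
The first sum is the expectation in \eqref{eq_pulse}. The sequence $m_j=\EE\norm{f_{0,j}}$ is nonincreasing and summable, so the second sum has trace norm at most $m_n\sum_jm_j=O(1/n)$. Since $\Gamma_{-n}=\Gamma_n^*$, we obtain $|n|^{1-2d}\Gamma_n\to d(1+2d)\Lambda$ in trace norm as $|n|\to\infty$. Summation gives, again in trace norm,
\begin{equation}\label{eq_cross}
T^{-1-2d}\,\EE(S_{\lfloor Ts\rfloor}\otimes S_{\lfloor Tt\rfloor})\to d(1+2d)\int_0^s\!\!\int_0^t|x-w|^{2d-1}\dd w\dd x\;\Lambda .
\end{equation}
The right side is the covariance in Definition~\ref{def_limit}. The choice $s=t=1$ gives the limit of $V_T$.

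\emph{Scalar projections.} For $k\le T$, the centred contribution of any one pair $(\theta_s,U_s)$ to $S_k$ has norm at most
\[
K\sup_{0<x\le1}x^{1-\beta}\min(T,1/x)\le KT^\beta=o(T^{1/2+d}).
\]
Any finite sum $T^{-1/2-d}\sum_i\ip{g_i}{S_{\lfloor Tt_i\rfloor}}$ is thus a mean-square convergent series of independent centred variables whose common bound tends to zero. Its variance converges by \eqref{eq_cross}. After discarding a tail of negligible variance, Lindeberg's theorem gives the required normal limit. The difference $W_T(t)-T^{-1/2-d}S_{\lfloor Tt\rfloor}$ tends to zero in mean square.

\emph{Tightness.} Fix $t$. The covariance operators of $W_T(t)$ converge in trace norm. Their traces are therefore bounded, and $\sup_T\EE\norm{(\Id-P_k)W_T(t)}^2\to0$ for finite-rank orthogonal projections $P_k\uparrow\Id$. Hence $\{W_T(t)\}_T$ is tight in $\HH$. Stationarity and $\EE\norm{S_k}^2\le Kk^{1+2d}$ give
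\[
\EE\norm{W_T(t)-W_T(s)}^2\le K|t-s|^{1+2d}
\]
uniformly in $T$. For $|t-s|\le1/T$ this follows from the bound $K(T|t-s|)^2T^{-1-2d}$. Since $1+2d>1$, Kolmogorov's criterion controls the moduli of continuity in probability, uniformly in $T$. Together with tightness at each $t$, this proves tightness in $C([0,1],\HH)$. The scalar projections identify the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_threshold}]
\emph{Part (i).} Increasing $\delta$ weakens \eqref{eq_class}, so assume $\delta=2d(1-1/p)$. Fix $h\in\CC^*$ and put
\[
\xi_j=\ip{h}{a_j\varepsilon_0},\qquad \Xi=\sum_{j\ge0}|\xi_j|,\qquad \Xi_l=\sum_{lT\le j<(l+1)T}|\xi_j|\quad(l\ge0).
\]
By \eqref{eq_budget}, $\sum_l\EE\Xi_l=\EE\Xi<\infty$. By \eqref{eq_class},
\begin{equation}\label{eq_block}
T^{-\delta}\Xi_l\le\min\{T^{-\delta}\Xi,\ K(l+1)^{\delta-1}\norm{\varepsilon_0}\}.
\end{equation}
Indices less than $T$ apart belong to the same block or to adjacent blocks, so
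\[
\var\ip{h}{S_T}=\sum_{|i-j|<T}(T-|i-j|)\EE(\xi_i\xi_j)\le3T\sum_l\EE\Xi_l^2 .
\]
It remains to show that $\sum_l\EE\Xi_l^2=o(T^{2d})$.

If $p=\infty$, then $\delta=2d$, and \eqref{eq_block} gives $T^{-2d}\sum_l\EE\Xi_l^2\le\EE\{\Xi\min(T^{-\delta}\Xi,K)\}$. This tends to zero by dominated convergence.

If $p<\infty$, then $p(1-\delta)=p-2d(p-1)>1$. Thus $\sum_l(l+1)^{p(\delta-1)}\EE\norm{\varepsilon_0}^p<\infty$, and dominated convergence in \eqref{eq_block} yields $\sum_l\EE\Xi_l^p=o(T^{p\delta})$. This is the claim when $p=2$. For $p>2$, H\"older's inequality gives
\[
\sum_l\EE\Xi_l^2\le(\EE\Xi)^{(p-2)/(p-1)}\Bigl(\sum_l\EE\Xi_l^p\Bigr)^{1/(p-1)}=o\bigl(T^{p\delta/(p-1)}\bigr)=o(T^{2d}).
\]

\emph{Part (ii): the pulses.} Choose $\beta\in(2d,1/2+d)$ so close to $2d$ that
\begin{equation}\label{eq_beta}
\delta>\beta-2(\beta-d)/p .
\end{equation}
Put $\eta=(\beta-2d)/2$ and $c=2d(1+2d)/\gamma_d$, and choose $x_0\in(0,1)$ with $cx_0^\eta/\eta\le1$. By Lemma~\ref{lem_dual}, $\Lambda=\EE(Y\otimes Y)$ for a bounded $Y\in\CC_\mu$.

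For $x>0$, let $\Pi_x$ be the nearest-point projection onto the closed convex set $x^{-\eta}I_\mu$. The map $(x,y)\mapsto\Pi_xy=x^{-\eta}\Pi_1(x^\eta y)$ is continuous. The sets contain zero and increase as $x\downarrow0$ to a dense subset of $\CC_\mu$. Hence $\norm{\Pi_xY}\le\norm{Y}$ and $\Pi_xY\to Y$. The operators $\Lambda_x=\EE(\Pi_xY\otimes\Pi_xY)$ are therefore bounded in trace norm and converge to $\Lambda$ in that norm.

Let $\theta$ be independent of $Y$, with density $cx^{2\beta-2d-1}$ on $(0,x_0)$ and its remaining mass at $1$. The density has integral at most $cx_0^\eta/\eta\le1$, because $2\beta-2d>\eta$. Put $U=\Pi_\theta Y$ if $\theta<x_0$, and $U=0$ otherwise. Then $\EE(\theta^{-\beta}\norm{U})\le K\int_0^{x_0}x^{2\eta-1}\dd x<\infty$. Since $x^{-\eta}\mu-\Pi_xY\in\CC$,
\[
\mu-\nu=\Bigl(1-\frac{cx_0^\eta}{\eta}\Bigr)\mu+c\int_0^{x_0}x^{2\eta-1}\,\EE(x^{-\eta}\mu-\Pi_xY)\dd x\in\CC .
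\]
After the substitution $x=z/n$, the left side of \eqref{eq_pulse} becomes
\[
c\int_0^{nx_0}\frac{z^{-2d}(1-z/n)^n}{2-z/n}\,\Lambda_{z/n}\dd z .
\]
The integrand has trace norm at most $Kz^{-2d}e^{-z}$, so the limit is $c\gamma_d\Lambda/2=d(1+2d)\Lambda$. Lemma~\ref{lem_pulse} gives a $\CC$-valued process with mean $\mu$ and fractional limit $(d,\Lambda)$.

\emph{Part (ii): the linear representation.} Let $\ell^2(\HH)$ be the space of square-summable sequences in $\HH$, indexed by $i\ge0$, and put $w_i=(i+1)^{3/2-\delta}$. Define
\[
e_t=\bigl(w_i(f_{t,i}-f_{t,i+1})\bigr)_{i\ge0},\qquad A_jz=\sum_{i\ge j}z_i/w_i\quad(z\in\ell^2(\HH)).
\]
The Cauchy--Schwarz inequality and $\delta<1$ give $\norm{A_j}_\op\le(\sum_{i\ge j}w_i^{-2})^{1/2}\le K(j+1)^{\delta-1}$. Moreover,
\[
\norm{e_t}^2=\theta_t^{4-2\beta}\norm{U_t}^2\sum_{i\ge0}(i+1)^{3-2\delta}(1-\theta_t)^{2i}\le K\theta_t^{2(\delta-\beta)},
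\]
and $A_je_t=f_{t,j}$ by telescoping. If $p=\infty$, \eqref{eq_beta} shows that $e_t$ is bounded. If $p<\infty$, it shows that $\int_0^{x_0}x^{p(\delta-\beta)+2\beta-2d-1}\dd x<\infty$, so $\EE\norm{e_t}^p<\infty$.

Since $\HH$ is infinite dimensional and separable, there is a unitary map $J:\ell^2(\HH)\to\HH$. Set $\varepsilon_t=J(e_t-\EE e_t)$ and $a_j=A_jJ^*$. Then $a_j\varepsilon_t=f_{t,j}-\EE f_{0,j}$. The process of Lemma~\ref{lem_pulse} therefore has the form \eqref{eq_linear} and satisfies Assumption~\ref{ass_linear} and \eqref{eq_class}. Applying the construction with a slightly smaller $\delta$ gives $\norm{a_j}_\op=o(j^{\delta-1})$.

Finally, if $\ran\Lambda\not\subseteq\lin(\CC)=(\CC^*)^\perp$, some $h\in\CC^*$ has $\Lambda h\ne0$ and hence $\ip{h}{\Lambda h}>0$. The last assertion of the theorem follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cp}]
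Theorem~\ref{thm_threshold}(ii), with $p=\infty$ and $2d<\delta<1$, shows that (i) implies (iv). Condition (iv) implies (ii) and (iii), with $r_T=T^{1/2+d}$. For the remaining implications, fix $h_1,\ldots,h_n\in\CC_\mu^*$ and put $G=(\ip{h_i}{\Lambda h_k})_{i,k\le n}$. By Lemma~\ref{lem_dual}, it suffices to show that $G$ is completely positive. All limits below may be taken along a subsequence.

\emph{(ii) $\Rightarrow$ (i).} Polarization gives $r_T^{-2}\ip{h_i}{V_Th_k}\to G_{ik}$, and \eqref{eq_error} gives $r_T^{-2}e_{ik}\to0$. By Proposition~\ref{prop_finite}, $G$ is a limit of completely positive matrices.

\emph{(iii) $\Rightarrow$ (i).} Use $\zeta_s$ and $c_s$ from the proof of Proposition~\ref{prop_finite}. Choose $N_T$ so that $r_T^{-1}\sum_{s<-N_T}\zeta_s\to0$ in mean square. By the Cram\'er--Wold device, $r_T^{-1}\sum_{s=-N_T}^T\zeta_s$ converges in distribution to $N(0,G)$. The summands form a null array, meaning that they tend to zero in probability uniformly in $s$, because $\EE|\zeta_{s,i}|\le2\ip{h_i}{\mu}$.

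We apply the classical convergence criterion for triangular arrays \citep[Chapter~15]{Kallenberg2002}. If the row sums of a null array of independent random vectors converge in distribution to $N(0,G)$, then the covariance matrices of the summands, each set to zero where its norm exceeds one, have row sums converging to $G$. Thus
\[
r_T^{-2}\sum_{s=-N_T}^T\cov(\tilde\zeta_s)\to G,\qquad \tilde\zeta_s=\zeta_s1\{\norm{\zeta_s}\le r_T\}.
\]
We have $\tilde\zeta_{s,i}\ge-c_{s,i}$ and $\EE\tilde\zeta_{s,i}\le\EE\zeta_{s,i}^+=\EE\zeta_{s,i}^-\le c_{s,i}$. Hence $\tilde\zeta_s-\EE\tilde\zeta_s+2c_s$ is nonnegative, and its second moment $\cov(\tilde\zeta_s)+4c_sc_s^\top$ is completely positive. Sum over $s$ and divide by $r_T^2$. The added terms vanish by \eqref{eq_error}, so $G$ is again a limit of completely positive matrices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_structure}]
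Write $\Lambda=\EE(Y\otimes Y)$ with $Y\in\CC$. For $h\in\CC^*$, we have $\Lambda h=\EE(\ip{h}{Y}Y)\in\CC$. Almost surely $Y$ is orthogonal to a countable dense subset of $\ker\Lambda$, so $Y\in\CC\cap\overline{\ran\Lambda}$. The formula $\Lambda g=\EE(\ip{g}{Y}Y)$ places $\ran\Lambda$ in the closed span of that set. This proves (i).

For (ii), $x-Px\in\lin(\CC)$ implies that $P\CC=\CC\cap\ran P$, a closed convex cone. By hypothesis, $M=P\Lambda P=\EE(PY\otimes PY)$ maps this cone into itself. The powers $(M/\norm{M}_\op)^k$ converge in operator norm to the projection $\Pi$ onto the leading eigenspace, so $\Pi PY\in\CC$ almost surely. Since $\EE\norm{\Pi PY}^2=\tr(\Pi M)>0$, some value of $\Pi PY$ is the required eigenvector.

In (iii), $\ip{h}{S_T}=0$ gives $\EE\ip{h}{Y}^2=\ip{h}{\Lambda h}=0$, so $Y=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ar}]
As in the preceding proof, $\Lambda\in\cp(\CC\cap\ran\Lambda)$. This cone is finite dimensional, so $\Lambda=N^{-1}\sum_{k=1}^Ny_k\otimes y_k$ for some $N$ and $y_k\in\CC\cap\ran\Lambda$. Extend $(y_k)$ periodically to all $k\ge1$.

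\emph{The operator.} Let $z_k\in\CC$ be unit vectors converging weakly to zero, and let $P_0$ be the orthogonal projection onto $\ker\Lambda$. Then $P_0z_k\to0$ weakly, and $\norm{P_0z_k}\to1$ because $\Id-P_0$ has finite rank. After passing to a subsequence, the Gram matrix $G$ of $(P_0z_k)$ differs from the identity by at most $1/2$ in Hilbert--Schmidt norm. The vectors $\psi_k=\sum_l(G^{-1})_{kl}P_0z_l\in\ker\Lambda$ then satisfy $\ip{\psi_k}{z_l}=1\{k=l\}$ and $\norm{\psi_k}^2=(G^{-1})_{kk}\le2$. Put $v_k=y_k+z_k/k$ and $\varphi_k=k\psi_k$, so that
\begin{equation}\label{eq_system}
v_k\in\CC,\qquad \norm{v_k-y_k}\to0,\qquad \ip{\varphi_k}{v_l}=1\{k=l\},\qquad \norm{\varphi_k}=O(k).
\end{equation}
The series in $A=\Id-\sum_kk^{-3}v_k\otimes\varphi_k$ converges in trace norm, and $Av_k=(1-k^{-3})v_k$.

\emph{The innovations.} Fix $\beta\in(2d,1/2+d)$, $\lambda>0$, and $q>0$ with $q\sum_kk^{-1-6(\beta-d)}\le1$. Let $(\theta,U)$ equal $(k^{-3},\lambda v_k)$ with probability $qk^{-1-6(\beta-d)}$ for each $k\ge1$, and $(1,0)$ otherwise. Then $U$ is bounded, and
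\[
\EE(\theta^{-\beta}\norm{U})\le K\sum_kk^{-1-3(\beta-2d)}<\infty .
\]
In the notation of Lemma~\ref{lem_pulse}, put $\varepsilon_t=f_{t,0}-\EE f_{0,0}$. These innovations are bounded. Since $AU=(1-\theta)U$, we have $A^j\varepsilon_t=f_{t,j}-\EE f_{0,j}$.

\emph{The limit.} The left side of \eqref{eq_pulse} equals $q\lambda^2\sum_k\omega_{n,k}\,v_k\otimes v_k$, where
\[
\omega_{n,k}=n^{1-2d}k^{6d-4}\,\frac{(1-k^{-3})^n}{2-k^{-3}}.
\]
With $x=kn^{-1/3}$, we have $0\le\omega_{n,k}\le n^{-1/3}x^{6d-4}e^{-1/x^3}\le Kn^{-1/3}(1+x)^{6d-4}$, and $6d-4<-1$. By dominated convergence for Riemann sums, the sum of $\omega_{n,k}$ over each residue class of $k$ modulo $N$ tends to
\[
\frac1{2N}\int_0^\infty x^{6d-4}e^{-1/x^3}\dd x=\frac{\gamma_d}{6N}.
\]
Also $\omega_{n,k}\to0$ for fixed $k$, and $v_k\otimes v_k-y_k\otimes y_k\to0$ in trace norm. The left side of \eqref{eq_pulse} therefore converges in trace norm to
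\begin{equation}\label{eq_ar_limit}
\frac{q\lambda^2\gamma_d}{6N}\sum_{k=1}^Ny_k\otimes y_k .
\end{equation}
Choose $\lambda$ so that $q\lambda^2\gamma_d=6d(1+2d)$, and take any $\mu\in\nu+\CC$. Lemma~\ref{lem_pulse} shows that the process with $a_j=A^j$ is admissible and has fractional limit $(d,\Lambda)$. Equation \eqref{eq_ar} follows from the boundedness of $A$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex_ar}]
Take $N=1$, $y_k=y$ and $\varphi_k(u)=4\pi k\cos(2\pi ku)$. The cosines are orthogonal to each other and to $y$, and $v_k'(u)=1-\sin(2\pi ku)\in[0,2]$. Thus \eqref{eq_system} holds with $\CC=\QQ$, and $2\mu-v_k\in\QQ$. The preceding construction, with $d=1/4$, $\beta=2/3$, $q=1/6$ and $\lambda=1$, gives exactly the operator and innovations of the example. Here $\nu=\frac16\sum_kk^{-3/2}v_k$. Since $\sum_kk^{-3/2}<3$,
\[
\mu-\nu=\Bigl(1-\frac13\sum_kk^{-3/2}\Bigr)\mu+\frac16\sum_kk^{-3/2}(2\mu-v_k)\in\QQ .
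\]
As $\gamma_{1/4}=\sqrt\pi$, the operator in \eqref{eq_ar_limit} is $(\sqrt\pi/36)\,y\otimes y$. Dividing by $d(1+2d)=3/8$ gives the stated $\Lambda$, and Lemma~\ref{lem_pulse} applies. Each $v_k$ has integral zero, so $\int_0^1X_t(u)\dd u=1/2$ almost surely.
\end{proof}

\end{document}
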